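# Summary size versus quality in one-pass regularized two-stage submodular maximization over matroids

Claude

*Autonomous unpublished manuscript*

**Abstract** In regularized two-stage submodular maximization, a summary is extracted from a stream of $n$ elements. Each of $m$ monotone submodular functions then takes from it the feasible subset of largest utility minus modular cost. We study this problem when feasibility is given by matroids, the stream is read once in arbitrary order, and the memory is polynomial in $\ell$, $m$ and $\log n$. Let $\rho(\beta)$ be the best utility coefficient that a summary of $\lceil\beta\ell\rceil$ elements can guarantee in expectation, for all large $\ell$, against every summary of $\ell$ elements. We prove $0.2863\leqslant\rho(1)\leqslant0.2966$. The problem is therefore strictly harder than its single-function case, whose optimal semi-streaming ratio is $\rho_\star=e^{-\alpha}\approx0.3178$, where $\alpha>0$ solves $e^\alpha=\alpha+2$. For every $\beta\geqslant1$ we determine the loss $\rho_\star-\rho(\beta)$ up to a factor $O(\beta^2)$. In particular, $\beta=(1+o(1))\alpha^{-1}\ln(1/\varepsilon)$ is necessary and sufficient to come within $\varepsilon$ of $\rho_\star$. The algorithm runs in polynomial time for fixed accuracy. The lower bound holds for weighted coverage functions, one partition matroid and zero costs.

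**Keywords** submodular maximization, streaming model, two-stage, matroid, space lower bound

## 1 Introduction

A summary of a large dataset usually serves many later tasks. An image archive, for example, may keep a small pool of pictures from which every user assembles an album containing at most one picture of each event. Users value albums differently, their utilities have diminishing returns, and each picture used may carry a fee.

Balkanski et al. [1] introduced two-stage submodular maximization for such situations. Stan et al. [2] allowed a matroid in the second stage, and Yang et al. [4] added a modular regularizer. We treat both features together. We are given monotone submodular functions $f_1,\dots,f_m$, non-negative modular costs $c_i$, and matroids $(\mathcal V,\mathcal I_i)$. The problem is

$$\max_{S\subseteq\mathcal V,\,|S|\leqslant\ell}G(S),\qquad G(S)=\frac1m\sum_{i=1}^m\ \max_{T\subseteq S,\,T\in\mathcal I_i}\,[f_i(T)-c_i(T)].\tag{1}$$

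In the streaming model the elements of $\mathcal V$ arrive one at a time, and only a few can be kept. An algorithm is judged by its passes, memory, update time and approximation ratio [5]. For one function and no costs, the best one-pass semi-streaming ratio is now known [9,10]. It is

$$\rho_\star=e^{-\alpha}=0.3178\ldots,\qquad\text{where }\alpha=1.146\ldots\text{ solves }e^\alpha=\alpha+2.$$

We ask how much of this ratio is lost when many functions share one summary, and how large the summary must be to recover it.

### 1.1 Our contributions

A *comparator* is a set $O$ of at most $\ell$ elements together with subsets $O_i\subseteq O$, $O_i\in\mathcal I_i$. As in [4], we seek a summary $S$ such that every comparator satisfies

$$\mathbb E\,G(S)\geqslant\frac1m\sum_{i=1}^m[\rho\,f_i(O_i)-c_i(O_i)].\tag{2}$$

For $\beta\geqslant1$, let $\rho(\beta)$ be the supremum of the coefficients $\rho$ for which a randomized one-pass algorithm with polynomial memory achieves (2) with $|S|\leqslant\lceil\beta\ell\rceil$, for all sufficiently large $\ell$. Problem (1) itself is the case $\beta=1$.

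Theorem 1 gives an algorithm for arbitrary matroids. Theorem 2 gives a lower bound that holds even with one partition matroid shared by all functions. Together they yield

| $\beta$ | $\rho(\beta)$ is at least | $\rho(\beta)$ is at most |
|---|---|---|
| 1 | 0.2863 | 0.2966 |
| 2 | 0.3118 | 0.3148 |
| 3 | 0.3164 | 0.3173 |

and, for every $\beta\geqslant1$,

$$\frac{\alpha}{(1+\beta)(1+\alpha+\beta)}\,e^{-\alpha\beta}\ \leqslant\ 1-\frac{\rho(\beta)}{\rho_\star}\ \leqslant\ e^{-\alpha\beta}.\tag{3}$$

Thus sharing a summary causes a strict loss for every fixed $\beta$, and the loss decays at exponential rate exactly $\alpha$. The algorithm also pays less than the full cost in (2): for $\beta=1$ its cost coefficient is below $0.464$.

The results have three limitations. We do not determine $\rho(1)$ exactly. The degree of the memory bound grows with the accuracy. The lower bound does not apply to a cardinality constraint in the second stage.

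### 1.2 Related work

For one function under a cardinality constraint, thresholding gives $1/2-\varepsilon$ in one pass [5], and this is optimal [6]. Under a matroid constraint, Chakrabarti and Kale [7] obtained $1/4$. Chan et al. [8] reached $\rho_\star$ for partition matroids, and Feldman et al. [9] did so for all matroids. Hajiaghayi, Mittal and Monemizadeh [10] recently proved that $\rho_\star$ is optimal for memory nearly linear in the rank.

Guarantees of the form $\rho f(O)-c(O)$ were studied offline in [12,13] and in streams in [14].

For the two-stage problem, Stan et al. [2] obtained $(1-e^{-2})/2$ offline. With a cardinality constraint in the second stage, Mitrovic et al. [3] gave a one-pass $1/(6+\varepsilon)$-approximation. Yang et al. [4] adapted it to costs and state the coefficient $0.2996$. We could not derive that number from their Theorem 1, whose factor $H/(H+1)$ is below $1/6$ for all parameter values, and we do not use it. Our Theorem 2 shows that $0.2996$ is unattainable for partition matroids. We know of no earlier one-pass guarantee for (1) with matroids.

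Several of our tools come from earlier work.

- Comparing an average of per-function scores with a threshold is the scheme of [3]. Accepting elements fractionally, with weights fixed at arrival, follows [8,9].
- Enumerating sequences of thresholds is in the spirit of [11]. Our rule for raising and lowering them resembles price updates in online allocation [21].
- Our rounding adapts the Poisson exchange process of [15].
- The sellers, buyers, offer rule and tangent bound in Section 5 are those of [10]. We reprove the properties we need. Hiding a random coordinate is familiar from lower bounds for matching [16], and the index argument from [6].

The new ingredients are a layered potential matched to the rounding, and a reduction that confines a streaming algorithm to a Poisson sample for each function.

**Organization.** Section 2 fixes the model and notation. Section 3 presents the algorithm and Section 4 analyzes it. Section 5 proves the lower bound and derives (3). Section 6 concludes.

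## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$, $z^+=\max\{z,0\}$, $f(x\mid A)=f(A+x)-f(A)$ and $\ell'=\lceil\beta\ell\rceil$. All functions satisfy $f_i(\emptyset)=0$, so $G\geqslant0$.

The stream is fixed in advance, and an upper bound $n$ on its length is known. Our algorithm makes value and independence queries only on stored elements and the current one. *Polynomial memory* means that between arrivals an algorithm keeps $\mathrm{poly}(\ell,m,\log n)$ element names and further bits. Its output must consist of elements of the stream.

For $u>0$, define

$$q=\frac{1-e^{-\beta u}}u,\qquad \kappa=q(1-e^{-u})+\frac{\beta\, e^{-(1+\beta)u}}{1+\beta},\qquad L(\beta,u)=\frac{\kappa}{1+q},$$

$$\nu=\frac{e^u-1-u}{u},\qquad U(\beta,u)=\frac{(1-e^{-u})\nu^2}{(1+\nu)^2}+\frac{e^{-u}}{1+\nu}-\frac{e^{-(1+\beta)u}}{(1+\beta)(1+\nu+\nu\beta)}.$$

We will prove that $\sup_uL(\beta,u)\leqslant\rho(\beta)\leqslant\inf_uU(\beta,u)$. We use two standard facts about matroids.

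**Fact 1** ([17]). For independent sets $I$ and $B$ there is a map $\mathrm{out}:B\to I\cup\{\bot\}$ such that $I-\mathrm{out}(x)+x$ is independent for all $x\in B$, each element of $I$ has at most one preimage, and $\mathrm{out}(x)=x$ on $B\cap I$. Here removing $\bot$ has no effect.

This follows by extending both sets to bases and applying the exchange bijection.

**Fact 2** ([18–20]). Given a matroid, real weights $w$, and numbers $s_1\geqslant s_2\geqslant\dots\geqslant0$, the function

$$\Phi(A)=\max\Big\{\sum_{a\geqslant1}s_a\,w(B_a):\ B_1,B_2,\ldots\subseteq A\text{ disjoint and independent}\Big\}\tag{4}$$

is monotone and submodular. An optimal choice of the *layers* $B_a$ can be found in polynomial time.

Indeed, $\Phi$ is a convolution of weighted rank functions. These are $M^\natural$-concave, convolution preserves this property, and it implies submodularity. Finding the layers is a weighted matroid intersection problem.

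## 3 Threshold-based streaming algorithm

The algorithm maintains many *runs*. A run makes a sequence of *picks*, each representing a fraction $1/d$ of a place in the summary. The same element may be picked repeatedly. Each function arranges the picks it wants into independent layers. At the end, the summary is sampled from the picks of the best run.

**Parameters.** Fix a rational $u>0$ and $\varepsilon\leqslant1/10$ with $1/\varepsilon$ an integer. Let $H$ be the least positive integer with $(1+\varepsilon)^{H-2}\geqslant2H/\varepsilon^2$. Let $d\geqslant q/\varepsilon$ be the least multiple of $H/\varepsilon$ for which $ud$ is an integer. Put $b=\varepsilon d\ell/H$ and $N=(1+2\varepsilon)d\ell$.

Let $\varphi(t)=q$ for $0\leqslant t\leqslant u$ and $\varphi(t)=\beta e^{-\beta t}$ for $t>u$. This is a non-increasing probability density, and $\int_0^\infty e^{-t}\varphi(t)\,\mathrm dt=\kappa\leqslant1$. For integers $a\geqslant1$, set

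$$\pi_a=\int_{(a-1)/d}^{a/d}\varphi(t)\,\mathrm dt,\qquad s_a=\sum_{k\geqslant0}\frac{\pi_{a+k}}{(1+1/d)^{k+1}},\qquad\lambda=\frac{(1-\varepsilon)s_1}{1+q}.$$

Both sequences are non-increasing. Using $(1+1/d)^{-a}\geqslant e^{-a/d}$ for the lower bound on $s_1$, we have

$$\pi_a\leqslant\frac qd\leqslant\varepsilon,\qquad \frac{s_a}d+s_a-s_{a+1}=\pi_a,\qquad(1-\varepsilon)\kappa\leqslant s_1\leqslant1.\tag{5}$$

**Marginal gains.** For a list $A$ of at most $N$ elements, let $R(A)$ retain each position independently with probability $1-e^{-q/d}$. Put $\hat g_i(x,A)=\mathbb E f_i(x\mid R(A))$.

Before the stream starts, draw $O(\varepsilon^{-2}\ell^2N\log(nm/\varepsilon))$ such random subsets of the positions $[N]$. Let $g_i(x,A)$ be the resulting empirical mean plus $\varepsilon f_i(x)/(2\ell)$. There are at most $m(n+1)^{N+1}$ triples $(i,x,A)$. By Hoeffding's inequality, with probability at least $1-\varepsilon$ all of them satisfy

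$$\hat g_i(x,A)\leqslant g_i(x,A)\leqslant\hat g_i(x,A)+\varepsilon f_i(x)/\ell.\tag{6}$$

**Scores.** In a run, function $i$ holds a list $A_i$ of weighted copies of picked elements. Copies of one element are parallel in its matroid, and $\Phi_i$ denotes the function (4) on copies. An element $x$ is evaluated through a new copy $x'$ of weight

$$w(x')=(1-\varepsilon)g_i(x,A_i)-\varepsilon f_i(x)/\ell-c_i(x).$$

Its scores are

$$\sigma_i(x)=\big[\Phi_i(x'\mid A_i)-\lambda q\,g_i(x,A_i)\big]^+,\qquad\sigma(x)=\frac1m\sum_i\sigma_i(x).$$

To *pick* $x$ is to append $x'$ to every $A_i$ with $\sigma_i(x)>0$. The weight of a copy never changes afterwards. Since $w(x')\leqslant f_i(x)-c_i(x)$ and $s_1\leqslant1$, we always have

$$\sigma(x)\leqslant G(\{x\}).\tag{7}$$

If $B_{i,1},B_{i,2},\dots$ are optimal layers for $\Phi_i(A_i)$, the *value* of the run is

$$\mathrm{val}=\frac1m\sum_i\sum_a\pi_a\,w(B_{i,a}).$$

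**Thresholds.** A run is specified by a base threshold $\tau$ and a *schedule* $(j_0,j_1,\dots,j_{H/\varepsilon})$ with entries in $\{0,\dots,N\}$. It makes at most $j_0$ picks. After $j$ picks its threshold is $\tau(1+\varepsilon)^{h(j)}$, where

$$h(j)=\big(\lfloor j/b\rfloor-|\{k\geqslant1:j_k\leqslant j\}|\big)^+.$$

**Algorithm 1** Layered-threshold-streaming

1. Draw the random subsets defining $g_i$, and set $\delta\leftarrow0$.
2. For each arriving element $x$:
   - (a) If $G(\{x\})\geqslant\delta$, set $\delta\leftarrow G(\{x\})$ and $x^*\leftarrow x$.
   - (b) Keep one run for each schedule and each power of two $\tau\in[\varepsilon\delta/(2\ell),\delta]$. New runs start empty. Delete all other runs.
   - (c) In each run, while the number $j$ of picks is below $j_0$ and $\sigma(x)\geqslant\tau(1+\varepsilon)^{h(j)}$, pick $x$.
3. If no run has value above $\delta$, return $\{x^*\}$. Otherwise take a run of largest value, draw $\ell'$ of its picks uniformly and independently, and return the elements drawn.

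## 4 Theoretical analysis

In the lemmas we assume (6). Fix a comparator and put

$$\Gamma=\frac1m\sum_i\big[(\lambda-\varepsilon s_1)f_i(O_i)-s_1c_i(O_i)\big].$$

For a run, let $P$ be $1/d$ times the total score of its picks, each score being taken when the pick is made. The score of an element is defined at every state of a run, even before that element arrives.

**Lemma 1.** For each $o\in O$, let $\sigma(o)$ be its score at an arbitrary state of the run, which may depend on $o$. Then the final value satisfies

$$\mathrm{val}\geqslant\Gamma+P-\sum_{o\in O}\sigma(o).$$

In particular, the empty comparator gives $\mathrm{val}\geqslant P$.

*Proof.* Fix $i$. Let $A$ be its final list and $W_a=w(B_{i,a})$. Let $O'$ consist of the copies used to score the elements of $O_i$. Write $g(A)$ and $g(O')$ for the sums of the estimates $g_i$ attached to these copies.

The contribution of function $i$ to $mP$ telescopes to

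$$P_i=\frac1d\sum_as_aW_a-\frac{\lambda q}d\,g(A).\tag{8}$$

Appending a copy raises $\mathbb Ef_i(R(A))$ by at most $(q/d)g_i$, and $\hat g_i(o,\cdot)$ does not increase as the list grows. Hence

$$f_i(O_i)\leqslant\mathbb Ef_i(R(A))+\sum_{o\in O_i}\hat g_i(o,A)\leqslant\frac qd\,g(A)+g(O').\tag{9}$$

We can layer $A\cup O'$ by putting $O'$ first and moving each old layer down by one. By the submodularity of $\Phi_i$,

$$\begin{aligned}\sum_{o\in O_i}\sigma_i(o)&\geqslant\Phi_i(A\cup O')-\Phi_i(A)-\lambda q\,g(O')\\&\geqslant s_1w(O')-\sum_a(s_a-s_{a+1})W_a-\lambda q\,g(O')\\&\geqslant\lambda g(O')-\varepsilon s_1f_i(O_i)-s_1c_i(O_i)-\sum_a(s_a-s_{a+1})W_a.\end{aligned}$$

The last step uses $(1-\varepsilon)s_1=\lambda(1+q)$ and $\sum_{o\in O_i}f_i(o)\leqslant\ell f_i(O_i)$. Subtracting (8) and applying (9) and (5) gives

$$\sum_{o\in O_i}\sigma_i(o)-P_i\geqslant(\lambda-\varepsilon s_1)f_i(O_i)-s_1c_i(O_i)-\sum_a\pi_aW_a.$$

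Now average over $i$ and use $\sigma_i\geqslant0$. ∎

The next lemma finds a schedule for which the last two terms of Lemma 1 almost cancel.

**Lemma 2.** If $\Gamma>0$ and $\varepsilon\Gamma/(2\ell)\leqslant\tau\leqslant\varepsilon\Gamma/\ell$, then some run with base threshold $\tau$, executed on the whole stream, has $\mathrm{val}\geqslant(1-\varepsilon)(1+\varepsilon)^{-2}\,\Gamma$.

*Proof.* We construct the run using knowledge of $O$. Give $d$ tokens to each $o\in O$. The score of a token is the current score of its element. Let $j$ count picks and let $r$ count *charged* tokens. Define the *level* to be $h=\lfloor j/b\rfloor-\lfloor r/b\rfloor$. Repeat the following step until no token remains or $h=H$.

- If some token has score below $\tau(1+\varepsilon)^h$, remove it. Call it charged if $h\geqslant1$ and *waived* if $h=0$.
- Otherwise move to the first element, at or after the current position, whose score is at least $\tau(1+\varepsilon)^h$. Pick it.

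In the second case every remaining token qualifies. So the position never passes an element with a remaining token, and the required element exists.

Throughout, $0\leqslant h\leqslant H$ and $|h-(j-r)/b|<1$. Hence $j\leqslant d\ell+(H+1)b\leqslant N$. Let $j_0$ be the final number of picks. For $k\geqslant1$, let $j_k$ be the value of $j$ when $r$ reaches $kb$, or $N$ if it never does. The run with this schedule makes exactly the picks constructed above.

Push each pick onto a stack, and pop one whenever a token is charged. This is possible because $h\geqslant1$ implies $j>r$. The pick at height $z$ was made at a level greater than $(z-1)/b-1$.

Suppose the level reaches $H$. Then the stack has height greater than $(H-1)b$, and its top $b$ picks were made at level at least $H-2$. By Lemma 1 and the choice of $H$,

$$\mathrm{val}\geqslant P\geqslant\frac bd\,\tau(1+\varepsilon)^{H-2}\geqslant\Gamma.$$

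Otherwise all tokens are removed. A token charged at stack height $z$ is charged at a level below $z/b+1$. This exceeds the level of the popped pick by at most $2$. So the token's score is at most $(1+\varepsilon)^2$ times the score of that pick. A waived token has score below $\tau$.

For each $o$, take $\sigma(o)$ to be the smallest score at which one of its tokens was removed. Then

$$\sum_{o\in O}\sigma(o)\leqslant(1+\varepsilon)^2P+\ell\tau.$$

Lemma 1, together with $P\leqslant\mathrm{val}$ and $\ell\tau\leqslant\varepsilon\Gamma$, gives $(1+\varepsilon)^2\,\mathrm{val}\geqslant(1-\varepsilon)\Gamma$. ∎

We next show that one sample of the picks serves all functions at once.

**Lemma 3.** Give each pick of a run an independent Poisson number of arrivals with mean $\beta/d$. Let $S'$ be the set of elements that arrive. Then $\mathbb E\,G(S')\geqslant\mathrm{val}$.

*Proof.* Fix $i$ and drop it from the notation. Let time $t$ run downward from a large $t_0$ to $0$. Define rates

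$$r_a(t)=\begin{cases}\frac1{ud}\,\mathbf 1[0<t\leqslant\beta u],&a\leqslant ud,\\[2pt] \mathbf 1[\beta(a-1)/d<t\leqslant\beta a/d],&a>ud.\end{cases}$$

They satisfy $\sum_ar_a(t)=1$, $\int r_a(t)\,\mathrm dt=\beta/d$ and $\int e^{-t}r_a(t)\,\mathrm dt=\pi_a$. Give each arrival of a copy in $B_a$ a uniform time in the support of $r_a$. The copies in $B_a$ then arrive as independent Poisson processes of rate $r_a(t)$.

We maintain an independent set $I_t\subseteq S'$, starting from $I_{t_0}=\emptyset$. In state $I$, let $\mathrm{out}_a$ be the map of Fact 1 for $I$ and $B_a$. When $x\in B_a$ arrives, move to $I-\mathrm{out}_a(x)+x$. In addition, for each $a$, delete each element of $I$ outside the image of $\mathrm{out}_a$ at rate $r_a(t)$, using auxiliary randomness. Every element of $I$ is thus removed at total rate $1$.

For a multiset $Z$, let $v(Z)$ be the value of $f$ on its support minus its cost counted with multiplicity. Let $Z^{(t)}$ keep each member of $Z$ independently with probability $e^{-t}$. Let $Y_t$ contain each copy in $B_a$ an independent Poisson number of times, with mean $\int_0^te^{-y}r_a(y)\,\mathrm dy$. Put $\Psi_t(Z)=\mathbb E\,v(Z^{(t)}+Y_t)$. Differentiation gives

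$$\partial_t\Psi_t(I)=\sum_ar_a(t)\sum_{x\in B_a}[\Psi_t(I+x)-\Psi_t(I)]+\sum_{y\in I}[\Psi_t(I-y)-\Psi_t(I)].\tag{10}$$

The function $\Psi_t$ has diminishing returns on multisets. For $y\in I$ this gives

$$\Psi_t(I-y+x)-\Psi_t(I)\geqslant[\Psi_t(I+x)-\Psi_t(I)]+[\Psi_t(I-y)-\Psi_t(I)].$$

So the jumps of the process change $\Psi_t$ at an expected rate of at least the right side of (10). Consequently $\mathbb E\,\Psi_t(I_t)$ does not decrease as $t$ falls, and $\mathbb E\,v(I_0)\geqslant\mathbb E\,v(Y_{t_0})$.

In $Y_{t_0}$ a copy in $B_a$ has mean $\pi_a\leqslant q/d$. Add the copies in list order, and let $A^{x'}$ be the list preceding a copy $x'\in B_a$ of $x$. By submodularity, (5) and (6), the expected contribution of $x'$ is at least

$$(1-e^{-\pi_a})\,\hat g(x,A^{x'})-\pi_ac(x)\geqslant\pi_aw(x').$$

Hence $\mathbb E[f(I_0)-c(I_0)]\geqslant\sum_a\pi_aw(B_a)$. Averaging over $i$ proves the lemma. ∎

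**Lemma 4.** If $\ell\geqslant\varepsilon^{-2}$, then $\ell'$ independent uniform picks of a run form a set $S$ with $\mathbb E\,G(S)\geqslant\mathrm{val}/(1+4\varepsilon)$.

*Proof.* Let $G_k$ be the expected value of $G$ on $k$ independent uniform picks. We claim that $G_k\leqslant\max\{1,k/\ell'\}\,G_{\ell'}$. For $k\leqslant\ell'$ this holds by monotonicity.

For $k>\ell'$, let $T_i$ be optimal for function $i$ among the $k$ draws, and represent each of its elements by one draw. Keep $\ell'$ of the draws at random. Each representative survives with probability $\ell'/k$. Expanding the submodular function $f_i-c_i$ into marginals along $T_i$ shows that the survivors have expected value at least $(\ell'/k)[f_i(T_i)-c_i(T_i)]$. This proves the claim.

The set $S'$ of Lemma 3 consists of $k$ uniform draws, where $k$ is Poisson with mean at most $(1+2\varepsilon)\ell'$. Therefore

$$\mathbb E(k-\ell')^+\leqslant2\varepsilon\ell'+\sqrt{(1+2\varepsilon)\ell'}\leqslant4\varepsilon\ell',$$

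and $\mathrm{val}\leqslant\mathbb E\,G_k\leqslant(1+4\varepsilon)G_{\ell'}$. ∎

**Theorem 1.** Let $\beta\geqslant1$, let $u$ and $\varepsilon$ be as in Section 3, and let $\ell\geqslant\varepsilon^{-2}$. Algorithm 1 makes one pass and returns a set $S$ with $|S|\leqslant\lceil\beta\ell\rceil$ such that, for every comparator,

$$\mathbb E\,G(S)\geqslant\frac1m\sum_{i=1}^m\big[(L(\beta,u)-11\varepsilon)f_i(O_i)-\kappa\,c_i(O_i)\big].$$

*Proof.* Let $\bar f$ and $\bar c$ be the averages of $f_i(O_i)$ and $c_i(O_i)$, and let $\Gamma'=\kappa\Gamma/s_1$. Then

$$(L(\beta,u)-2\varepsilon)\bar f-\kappa\bar c\leqslant\Gamma'\leqslant\bar f.\tag{11}$$

Since $G\geqslant0$, we may assume $\Gamma>0$. Condition on (6). Let $\delta$ have its final value, and let $V$ be the maximum of $\delta$ and the values of all runs. By Lemma 4, the output has expected value at least $V/(1+4\varepsilon)$.

If $\Gamma\leqslant\delta$, then $V\geqslant\Gamma$. Otherwise $\delta<\Gamma\leqslant G(O)\leqslant\ell\delta$. A power of two $\tau$ as in Lemma 2 then lies in the final range of step 2(b), and its runs are never deleted. By (7), they would have picked nothing before they were created. In both cases $V\geqslant(1-\varepsilon)(1+\varepsilon)^{-2}\Gamma$.

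Finally, (6) holds with probability at least $1-\varepsilon$, and $\Gamma\geqslant(1-\varepsilon)\Gamma'$ by (5). Hence $\mathbb E\,G(S)\geqslant(1-9\varepsilon)\Gamma'$, and (11) completes the proof. ∎

**Corollary 1.** For fixed $\beta$ and $u$, and for $\ell\geqslant\varepsilon^{-2}$, Algorithm 1 stores $\ell^{O(\varepsilon^{-2}\log(1/\varepsilon))}$ elements, independently of $m$ and $n$. For fixed $\varepsilon$, its memory and update time are polynomial in $\ell$, $m$ and $\log n$.

*Proof.* There are $O(\log(\ell/\varepsilon))(N+1)^{1+H/\varepsilon}$ runs, where $H=O(\varepsilon^{-1}\log(1/\varepsilon))$. Each has at most $N$ picks, which determine its lists and weights. Scores and values are computed by Fact 2. ∎

## 5 Lower bound

Fix $\beta\geqslant1$, $u>0$ and $\varepsilon\in(0,1)$, and write $U=U(\beta,u)$. We first describe the sellers and buyers of [10]. We then build one coverage function for which a Poisson sample of plausible elements is poor. Finally we use many functions to force an algorithm to hold such a sample.

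### 5.1 Sellers and buyers

Let $\gamma>1$ be rational, let $D,J\geqslant2$ be integers, and put $p=1-1/\gamma$. Let $X_t$ be a random walk that steps up by one with probability $1/(1+\gamma)$ and down by one otherwise. Its *rise* at date $t$ is $a_t=\max_{t'\geqslant t}X_{t'}-X_t$. The rise is independent of the past, and $\Pr[a_t\geqslant a]=\gamma^{-a}$.

A *seller* born at date $t_0$ makes a *sale* when its walk first reaches $X_{t_0}+j$, for each $j=0,\dots,J$. This sale has weight $\gamma^j/((J+1)p)$. A sale is *final* if its rise is $0$. A seller has at most one final sale, and the expected weight of its final sale is $1$.

A *buyer* makes an *offer* at birth. Let $\psi(a)=\min\{1,\gamma^{a-D}\}$ and $\bar\psi=1-\psi$. After an offer at date $t$, let $t_1<t_2<\cdots$ be the later dates at which the walk is at $X_t-1$. Almost surely there is at least one such date, and there are finitely many. Write $M(t',t'')=\max_{t'\leqslant y\leqslant t''}X_y-X_t+1$, and define $\theta_1,\theta_2,\dots$ successively by

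$$\sum_{j\leqslant k}\theta_j\,\bar\psi(M(t_j,t_k))=\bar\psi(M(t,t_k)).\tag{12}$$

The buyer makes its next offer at $t_k$ with probability $\theta_k$. With the remaining probability it makes no further offer. Since $\theta_k$ is known at date $t_k$, the rule can be carried out online with one private coin per date.

An offer is *young* if its rise is below $D$. A buyer with $K$ young offers has *slope* $\varsigma=\gamma^{-K}$.

**Lemma 5.** The rule is well defined and has the following properties.

- (a) Each offer is the last with the same probability $h>0$, whatever the past.
- (b) For an offer at date $t$, let $K_t$ count the young offers from $t$ on. Then $\mathbb E[\gamma^{-K_t}\mid X]=\psi(a_t)$ almost surely.
- (c) The $i$-th offer before an offer at date $t$ is young if and only if $i>a_t-D$.
- (d) If $\gamma\to1$ and $D\ln\gamma\to u$, then $h/\ln\gamma\to1/\nu$.

*Proof.* We show by induction that the $\theta_j$ are non-negative and have sum at most $1$. This is clear for $k=1$. Passing from $k-1$ to $k$ replaces every value of $\bar\psi$ in (12) by its minimum with $y=\bar\psi(M(t_{k-1},t_k))$. The first $k-1$ terms then total at most $\min\{\bar\psi(M(t,t_{k-1})),y\}$, which is the new right side. So $\theta_k\geqslant0$.

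If the new right side is zero, then $\theta_k=0$. Otherwise each value of $\bar\psi$ on the left is at least the right side, so $\sum_{j\leqslant k}\theta_j\leqslant1$.

(a) The rule restarts at each offer. An offer is the last if it is followed by $D$ upward steps.

(b) At the last date $t_k$, equation (12) reads $\sum_j\theta_j\bar\psi(a_{t_j})=\bar\psi(a_t+1)$. Equivalently,

$$\psi(a_t)=\gamma^{-\mathbf 1[a_t<D]}\Big(\sum_j\theta_j\psi(a_{t_j})+1-\sum_j\theta_j\Big).$$

Iterate this identity over successive offers. By (a) their number is almost surely finite, so bounded convergence gives (b).

(c) A further offer is made only when the right side of (12) is positive. Hence between consecutive offers the walk stays less than $D$ above the earlier one. Successive offers descend by one level, so up to date $t$ the walk has stayed less than $D$ above every earlier offer. The $i$-th earlier offer is at level $X_t+i$. It is therefore young exactly when $a_t<D+i$.

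(d) By (c), the young offers form an initial segment. So $\Pr[K\geqslant k]=(1-h)^{k-1}(1-\gamma^{-D})$ for $k\geqslant1$. Computing $\mathbb E\gamma^{-K}$ from this and from (b) gives

$$1-\frac{p(1-\gamma^{-D})}{p+h/\gamma}=\gamma^{-D}(1+Dp).$$

Solving for $h$ shows that $h/p\to u/(e^u-1-u)$. Since $p/\ln\gamma\to1$, (d) follows. ∎

Let $I$ satisfy $\Pr[I=i]=h(1-h)^i$ for $i\geqslant0$. Consider a buyer that makes an offer of rise $a$ after $I$ earlier offers. By (b) and (c), its expected slope, given the whole future of the walk, is

$$\chi(a)=\mathbb E\,\gamma^{-(D+I-a)^+}.$$

Now *mark* each sale of a seller independently with probability $1-e^{-\beta p}$. Define

$$U_1=\mathbb E[1-\varsigma+\varsigma\ln\varsigma],\qquad U_2=\mathbb E\max_{\text{marked sales }t}\ \mathrm{weight}(t)\,\chi(a_t),$$

where an empty maximum is zero.

**Lemma 6.** The parameters $\gamma,D,J$ can be chosen so that $U_1+U_2\leqslant U+\varepsilon$.

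*Proof.* Let $A$ be the seller's rise at birth. Its sale at level $j$ has rise $A-j$, and

$$\gamma^j\chi(A-j)=\gamma^A\,\mathbb E\gamma^{-\max\{A-j,\,D+I\}}.$$

This is non-decreasing in $j$, so the best marked sale is the highest one. Each value $A\leqslant J$ has probability $p\gamma^{-A}$. The event $A>J$ contributes at most $1/((J+1)p)$. Therefore

$$U_2\leqslant\mathbb E\gamma^{-\max\{Y,\,D+I\}}+\frac1{(J+1)p},$$

where $Y$ is independent of $I$ and $\Pr[Y\geqslant a]=e^{-\beta pa}$.

Let $\gamma\to1$, $D\ln\gamma\to u$ and $Jp\to\infty$. By Lemma 5(d), the pair $(I\ln\gamma,\,Y\ln\gamma)$ converges in law to $(\nu E_1,E_2/\beta)$, where $E_1,E_2$ are independent unit exponentials. For fixed $z\geqslant0$,

$$\mathbb E\,e^{-\max\{E_2/\beta,\,z\}}=e^{-z}-\frac{e^{-(1+\beta)z}}{1+\beta}.$$

Averaging over $z=u+\nu E_1$ gives the last two terms of $U$.

Likewise, $K\ln\gamma$ converges in law to a variable that is $0$ with probability $e^{-u}$ and $\nu E_1$ otherwise. Hence $U_1\to(1-e^{-u})\nu^2/(1+\nu)^2$, the first term of $U$. ∎

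Fix such parameters.

### 5.2 One coverage function

**A finite horizon.** Stop the walk at a large date $T$. Interpret rises, final sales, last offers and slopes within this horizon. Sellers and buyers are born at every date in $[T]$. Call a date *active* if it lies in $[\sqrt T,T-\sqrt T]$. All $o(1)$ terms refer to $T\to\infty$ and are uniform over active dates.

Summing over birth dates, let $\mathsf S_t$ be the expected weight of final sales at $t$, and let $\mathsf B_t$ be the expected number of last offers at $t$. The expected weight of all sales at an active date tends to $1/p$, and each sale is final with probability $p+o(1)$. The expected number of offers tends to $1/h$, and each is the last with probability $h+o(1)$. Thus $\mathsf S_t,\mathsf B_t=1+o(1)$.

Take a buyer with a uniform birth date, and condition on its making an offer at $t$. Let $\chi_t$ be its expected slope given the steps of the walk after $t$. Its number of earlier offers converges in law to $I$. With probability $1-o(1)$, extending the walk beyond $T$ changes neither $a_t$ nor $K_t$. So Lemma 5 gives

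$$\mathbb E\,|\chi_t-\chi(a_t)|=o(1),\tag{13}$$

where $a_t$ is computed on the extended walk.

**Secrets.** Choose a finite cyclic group $\Sigma$ in which a fraction $1/(1+\gamma)$ of the symbols mean "up" and the rest mean "down". Put $Q=T^2$, and let $\Theta$ be an integer to be fixed later.

- A seller is a pair $(t_0,y)\in[T]\times\Sigma^{T\times Q}$.
- A buyer is a triple $(t_0,y,v)$, where in addition $v\in[0,1]^{T\times Q}$.
- A *point* is a buyer together with a vector $\zeta\in[0,1)^\Theta$.

We use counting measure on discrete coordinates and Lebesgue measure on the others.

A *secret* consists of pairs $(g_t,z_t)\in[Q]\times\Sigma$ for $t\in[T]$, and a *tag* $\iota\in[\Theta]$. Under this secret, step $t$ of an agent's walk is $y_{t,g_t}+z_t$, and a buyer's coin at date $t$ is $v_{t,g_t}$. Two agents lie in the same *fiber* if their arrays $y$ agree outside the positions $(t,g_t)$. The arrays in a fiber realize each word of $\Sigma^T$ exactly once.

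**Items.** Fix a secret, a fiber and an active date $t$. The final sales at $t$ in this fiber have total weight $|\Sigma|^T\mathsf S_t$. Partition $[0,1)$ into intervals, one for each such sale, with lengths proportional to the weights.

For each such sale create an *item*. It *touches* the buyers of the fiber whose last offer is at $t$. It covers those of their points for which $\zeta_\iota$ lies in its interval. Let $\mathrm{len}(x)$ be the interval length of item $x$, and let $\eta=o(1)$ be the largest length.

Let $f$ give the measure covered by a set of items. There are finitely many items, so $f$ is a weighted coverage function. A set of items is *feasible* if it has at most one item from each seller.

The items of any one secret form a feasible set of value

$$W=|\Sigma|^{TQ}\sum_{t\text{ active}}\mathsf B_t=(1-o(1))\,T|\Sigma|^{TQ}.$$

The total measure is $T|\Sigma|^{TQ}$, so $f\leqslant2W$ for large $T$.

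**Plausible items.** Draw a uniform *true secret*. A *slot* $j$ is a pair consisting of an active date and a seller. Let $o_j$ be the item of the true secret in this slot, or $\bot$ if there is none.

For a slot of date $t$, let $\mu_j$ be the conditional law of $o_j$ given the first $t$ pairs of the true secret. One samples from $\mu_j$ by redrawing the later pairs and the tag.

Compute every buyer's slope under the true secret, and define

$$C=\int_{\text{all buyers}}(1-\varsigma+\varsigma\ln\varsigma),\qquad\mathrm{ch}(x)=\frac{\mathrm{len}(x)}{1-\eta}\int_{\text{buyers touched by }x}\varsigma .$$

We call $\mathrm{ch}(x)$ the *charge* of $x$. The constant $C$ does not depend on the secret.

Items with distinct tags cover independent portions of any buyer. So they cover at most a fraction $1-e^{-z}$ of it, where $z$ is the sum of $\mathrm{len}(x)/(1-\eta)$ over the items touching it. By concavity, $1-e^{-z}\leqslant1-\varsigma+\varsigma\ln\varsigma+\varsigma z$. Integrating over buyers gives

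$$f(Z)\leqslant C+\sum_{x\in Z}\mathrm{ch}(x)\quad\text{for every set }Z\text{ of items with distinct tags.}\tag{14}$$

For a vector $\xi\geqslant0$ indexed by slots, draw independently a Poisson number of samples from each $\mu_j$, with mean $\xi_j$. Let $\Xi(\xi)$ be $C$ plus the expected sum, over sellers, of the largest charge sampled for that seller. Explicitly,

$$\Xi(\xi)=C+\sum_{\text{sellers}}\mathbb E\int_0^\infty\Big(1-\exp\Big(-\sum_j\xi_j\,\mu_j(\mathrm{ch}>z)\Big)\Big)\mathrm dz,\tag{15}$$

where $j$ ranges over the seller's slots. This function is smooth, non-decreasing and concave. It does not depend on $\Theta$.

**Lemma 7.** For sufficiently large $T$, $\ \Xi(\beta\mathbf 1)\leqslant(U+2\varepsilon)W$.

*Proof.* Consider a slot of date $t$. A redrawn secret gives every agent its true history up to $t$. So a sample is $\bot$ unless the seller truly makes a sale at $t$. If it does, the sample is an item with probability $p+o(1)$, because the redrawn shifts make the later steps uniform.

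Call the sample *typical* if every redrawn $g_{t'}$, $t'>t$, differs from the true one. It is atypical with probability at most $T/Q=o(1)$.

Consider the buyers touched by a typical item. They lie in the seller's fiber for the redrawn secret, so their arrays agree with the seller's in all true positions after date $t$. Their true later steps are therefore the seller's.

The condition that $t$ is their last offer restricts their future only in the redrawn positions. Given an offer at $t$, its probability does not depend on the past. Hence their histories have the law used to define $\chi_t$, and their true later coins are uniform and independent of those histories. A typical item thus has

$$\mathrm{ch}(x)=\frac{\mathsf B_t}{(1-\eta)\mathsf S_t}\,\mathrm{weight}(t)\,\chi_t,$$

where $\chi_t$ is evaluated on the seller's true later steps. For any item, the same expression with $1$ in place of $\chi_t$ is an upper bound.

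Replace every charge by $\mathrm{weight}(t)\chi(a_t)$, and every mean $\beta(p+o(1))$ by $\beta p$. Weights depend only on the past, whereas the error in (13) depends only on the future. So each slot contributes an expected error of $o(1)$ times its expected sale weight. These expected weights sum to at most $T|\Sigma|^{TQ}/p$.

After the replacement, each seller contributes at most $U_2$. Bounded convergence also gives $C=(U_1+o(1))T|\Sigma|^{TQ}$. Lemma 6 completes the proof. ∎

Fix such a $T$.

### 5.3 Many functions

We give each slot a first-stage cost proportional to its marginal value. Let $\nabla_j=\partial_j\Xi(\beta\mathbf 1)\geqslant0$. For a large number $R$, put

$$R_j=2+\lfloor R\nabla_j\rfloor,\qquad\ell=\sum_jR_j.$$

As $R\to\infty$, we have $\ell\to\infty$ and $\ell'/R\to\beta\sum_j\nabla_j$. Fix any $R$ large enough that

$$\ell'/R\leqslant\beta\sum_j\nabla_j+\varepsilon W.\tag{16}$$

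Then fix $\Theta\geqslant2\ell'^2/\varepsilon$. For $n=\ell n_0$ with $n_0\geqslant\ell'/\varepsilon$, set

$$m=\big\lceil2\varepsilon^{-2}\big(\ell'\ln(n+1)+\ln(1/\varepsilon)\big)\big\rceil.$$

Slot $j$ receives $R_j$ *phases*. The $\ell$ phases are ordered by date, and each contains $n_0$ elements. An element consists of its phase, its position in that phase, and a vector of $m$ coordinates. Each coordinate is an item of the slot or $\bot$.

Function $f_i$ applies $f$ to the $i$-th coordinates of a set of elements. All costs are zero. The common partition matroid allows at most one element from the phases of each seller. The functions and the matroid are thereby fixed on all possible elements, and names have $O(\log n)$ bits for fixed $\ell$.

The random stream is generated as follows.

1. Each function $i$ receives an independent true secret, with items $o_{i,j}$ and laws $\mu_{i,j}$.
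2. Each $o_{i,j}$ is assigned to an independent uniform phase of slot $j$.
3. Each phase has one *hidden* element at a uniform position. Its $i$-th coordinate is $o_{i,j}$ if that item was assigned to the phase, and $\bot$ otherwise.
4. All other elements are *decoys*. Given the secrets, their coordinates are independent. In slot $j$, coordinate $i$ is drawn from $\mu_{i,j}$ with probability $1/R_j$, and is $\bot$ otherwise.

The $\ell$ hidden elements form a summary of value at least $W$. Given the first $t$ pairs of all secrets, the hidden vector of a phase of date $t$ has the same law as a decoy vector.

**Lemma 8.** With probability at least $1-\varepsilon$, every set $S$ of at most $\ell'$ decoys has $G(S)\leqslant(U+5\varepsilon)W$.

*Proof.* Number the decoys of each phase, and fix a set of at most $\ell'$ such numbers. Suppose $k_j$ of them lie in slot $j$, and put $\xi_j=k_j/(R_j-1)$.

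Consider one function. Its sampled items have distinct tags except with probability at most $\ell'^2/\Theta\leqslant\varepsilon/2$. For $y\in[0,1]$ we have $(1-y/R_j)^{k_j}\geqslant e^{-\xi_jy}$. By (14), (15) and $f\leqslant2W$, its expected second-stage value is at most $\Xi(\xi)+\varepsilon W$.

Concavity, the inequality $R_j-1\geqslant R\nabla_j$, (16) and Lemma 7 give

$$\Xi(\xi)\leqslant\Xi(\beta\mathbf 1)+\sum_j\nabla_j(\xi_j-\beta)\leqslant\Xi(\beta\mathbf 1)+\frac{\ell'}R-\beta\sum_j\nabla_j\leqslant(U+3\varepsilon)W.$$

The $m$ second-stage values are independent and lie in $[0,2W]$. By Hoeffding's inequality, their average exceeds $(U+5\varepsilon)W$ with probability at most $e^{-m\varepsilon^2/2}$. A union bound over at most $(n+1)^{\ell'}$ sets finishes the proof. ∎

**Lemma 9.** A deterministic one-pass algorithm that keeps at most $\varepsilon^2n/\ell^3$ bits between arrivals and outputs at most $\ell'$ elements outputs a hidden element with probability at most $2\varepsilon$.

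*Proof.* Let $\Omega$ consist of all secrets, phase assignments and hidden positions. In *experiment $k$*, the hidden vectors of the first $k$ phases are replaced by fresh decoy vectors. We compare experiments $k-1$ and $k$.

Let $Z$ consist of the pairs of all secrets up to the date of phase $k$. Let $Y$ be the hidden position and vector of that phase. Let $\mathsf M$ and $\mathsf M'$ be the memory before and after the phase. In both experiments, $\mathsf M$ is independent of $\Omega$ given $Z$.

In experiment $k-1$, given $(Z,\mathsf M)$, the vectors $x_1,\dots,x_{n_0}$ of phase $k$ are independent with the decoy law. The hidden position is uniform and independent of them. Hence the conditional mutual information satisfies

$$\mathrm I(\mathsf M';Y\mid Z,\mathsf M)=\frac1{n_0}\sum_{a=1}^{n_0}\mathrm I(\mathsf M';x_a\mid Z,\mathsf M)\leqslant\frac{\varepsilon^2n}{\ell^3n_0}=\frac{\varepsilon^2}{\ell^2}.$$

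In experiment $k$, the variables $\mathsf M'$ and $Y$ have the same conditional laws as before, but are conditionally independent. By Pinsker's inequality, the two laws of $(Z,\mathsf M,Y,\mathsf M')$ are within total variation distance $\varepsilon/\ell$.

In both experiments, the law of $\Omega$ given these four variables is its law given $(Z,Y)$. The rest of the execution depends on $(\Omega,\mathsf M')$ in the same way. So the joint laws of $\Omega$ and the output are also within $\varepsilon/\ell$.

Summing over $k$, these joint laws in experiments $0$ and $\ell$ are within $\varepsilon$. In experiment $\ell$ the output is independent of the hidden positions. It names one of them with probability at most $\ell'/n_0\leqslant\varepsilon$. ∎

**Theorem 2.** Fix $\beta\geqslant1$, $u>0$ and $\varepsilon\in(0,1)$. There are arbitrarily large $\ell$ such that the following holds for all sufficiently large multiples $n$ of $\ell$. Every randomized one-pass algorithm that keeps at most $\varepsilon^2n/\ell^3$ bits and outputs at most $\lceil\beta\ell\rceil$ stream elements has an instance of length $n$ with

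$$\mathbb E\,G(S)\leqslant\big(U(\beta,u)+11\varepsilon\big)\max_{|O|\leqslant\ell}G(O).$$

The instance has $m=O(\varepsilon^{-2}\beta\ell\log n)$ weighted coverage functions, zero costs, and one partition matroid with unit capacities. The algorithm may use unlimited computation and may know the functions and the matroid on all possible elements in advance.

*Proof.* Fix the algorithm's random bits. By Lemmas 8 and 9, its output has value at most $(U+5\varepsilon)W$ except with probability $3\varepsilon$. The value is always at most $2W$, so its expectation over the stream is at most $(U+11\varepsilon)W$.

Average over the random bits, and choose a stream that does no better than the average. Its optimum is at least $W$. ∎

**Corollary 2.** For every $\beta\geqslant1$,

$$\sup_{u>0}L(\beta,u)\leqslant\rho(\beta)\leqslant\inf_{u>0}U(\beta,u).$$

In particular, (3) and the table in Section 1.1 hold. As $\varepsilon\to0$, the infimum of all $\beta$ with $\rho(\beta)\geqslant\rho_\star-\varepsilon$ is $\alpha^{-1}\ln(1/\varepsilon)\pm O(\ln\ln(1/\varepsilon))$.

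*Proof.* The left inequality follows from Theorem 1 and Corollary 1, since $\kappa\leqslant1$ and $L$ is continuous in $u$. On the instances of Theorem 2 with $\ell$ fixed, polynomial memory amounts to $\mathrm{polylog}(n)$ bits. This gives the right inequality.

Take $u=\alpha$. Then $q=(1-e^{-\alpha\beta})/\alpha\leqslant1/\alpha$ and $\kappa\geqslant q(1-e^{-\alpha})$, so

$$L(\beta,\alpha)\geqslant(1-e^{-\alpha\beta})\frac{1-e^{-\alpha}}{1+\alpha}=(1-e^{-\alpha\beta})\rho_\star.$$

Also $\nu=1/\alpha$, which gives

$$U(\beta,\alpha)=\rho_\star-\frac{\alpha\rho_\star e^{-\alpha\beta}}{(1+\beta)(1+\alpha+\beta)}.$$

This proves (3). Taking logarithms gives the last assertion.

For the table, evaluate $L$ at $(\beta,u)=(1,1.05)$, $(2,1.15)$, $(3,1.14)$, and $U$ at $(1,1.03)$, $(2,1.12)$, $(3,\alpha)$. At $(1,1.05)$ we have $\kappa=0.4636\ldots$ ∎

## 6 Conclusion

For large $\ell$ and polynomial memory, we have located the one-pass threshold of regularized two-stage submodular maximization over matroids between $0.2863$ and $0.2966$. We have also found the exact exponential rate at which larger summaries recover the single-function ratio $\rho_\star$. Both bounds reflect the same effect: a shared summary reaches each function as a Poisson sample, and that sample can miss a part of the matroid altogether.

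Three questions remain open: the exact value of $\rho(1)$, whether Theorem 1 can be achieved with memory nearly linear in $\ell$, and the exact threshold for a cardinality constraint in the second stage.
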